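# Resolution Limits of Sparse Latent Class Analysis: How Many Levels Can an Item Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse latent class analysis summarises each binary item by the distinct response probabilities, or levels, that it takes across the latent classes. We ask how many levels a sample of $N$ respondents can reveal when the number of classes is unrestricted. We first show that the pseudo-likelihood refinement of Xu et al. (2026) never selects more than $1+\{\pi^2N/(2\lambda)\}^{1/3}$ levels, where $\lambda$ is its penalty per level. Every item in their eight-class application was therefore bound to be declared sparse. We then consider all methods that work from the unlabelled class-by-response table of one item. With equal class proportions, the largest number of levels that a valid lower confidence bound can report has exact order $(N\log^2N)^{1/3}$. This exceeds the ceiling of the refinement by a factor of order $\log N$. The order is attained by a polynomial-time procedure based on parities, provided that class memberships are observed or recoverable and the response probabilities lie, in an unknown order, on a smooth increasing curve. A random-effects approximation gives a different answer: if at most $N$ equally likely classes have independent and identically distributed probabilities, only $O\{(N\log N)^{1/3}\}$ levels can be established. If the order of the classes along the curve is known, the limit rises to order $N^{2/5}$.

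## 1 Introduction

Latent Class Analysis (LCA; Lazarsfeld and Henry, 1968; Goodman, 1974) explains the dependence among categorical responses through unobserved subgroups. The subgroups are interpreted from the matrix of item response probabilities, which is easier to read when many of its entries coincide. Chen et al. (2017) encouraged such ties by regularisation, and Bowers and Culpepper (2024) did so through a prior distribution. Xu et al. (2026) obtained them by a fast refinement of the ordinary maximum likelihood fit. For each item, their method merges classes under a pseudo-likelihood and chooses the number of distinct probabilities, called levels, by an extended Bayesian information criterion (EBIC). They proved that the method is consistent for a fixed model as the sample size $N$ grows.

Consistency does not tell us what a small number of selected levels means in a given sample. In the application of Xu et al. (2026), there are eight classes, and all 56 items receive three, four or five levels. The items may really be sparse. It is also possible that the method could not have reported many more levels, or that no method could. To separate these explanations, we need to know how many levels $N$ respondents can reveal. To our knowledge, this question has not been studied.

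In this paper, we answer it both for the refinement and for arbitrary methods. The refinement has a deterministic ceiling of order $(N/\log N)^{1/3}$, and we find the best constant. For arbitrary methods, we study lower confidence bounds on the number of levels, following the one-sided approach of Donoho (1988). Our main result concerns methods that, like the refinement, see one item's class-by-response table without class labels. With equal class proportions, and at the most favourable number of classes, their limit has order $(N\log^2N)^{1/3}$. The impossibility result holds for every item, even when class memberships are observed. The matching procedure applies when memberships are observed or recoverable and the probabilities lie on a smooth increasing curve. We also show that knowing the order of the classes along that curve changes the limit to order $N^{2/5}$.

The closest earlier results come from two literatures. In information theory, Kartowsky and Tal (2017) showed that two of the $m$ outputs of a binary-input channel can be merged at an information loss of $O(m^{-3})$. This gives the order of the ceiling in Theorem 1, and our contribution there is the sharp constant. In mixture theory, Ma et al. (2024) determined how many atoms are needed to approximate a Gaussian mixture, building on the local moment matching of Zhang (2009). That approach treats the class parameters as independent draws, and here it gives the bound $(N\log N)^{1/3}$ (Proposition 1). We show that this bound fails for a fixed list of parameters in unknown order. The data then follow a permutation mixture, as studied by Han and Niles-Weed (2024) and Liang and Han (2025), who bound its distance from the independent version. We instead compare two permutation mixtures, using the degree principle for symmetric polynomials (Timofte, 2003; Riener, 2012). Gao (2018) used symmetric polynomials for testing up to a permutation, and our parity statistic resembles the string order parameters of statistical physics (den Nijs and Rommelse, 1989).

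Section 2 describes the problem, the proposed procedure and the theoretical results. Section 3 revisits the application of Xu et al. (2026), and Section 4 discusses limitations and open questions. All proofs are in the Appendix.

## 2 The Proposed Method

### 2.1 Latent Class Analysis and Item Tables

Suppose that $N\ge2$ respondents answer $J$ binary items. Their class memberships $\xi_1,\dots,\xi_N$ are independent, with $P(\xi_i=k)=\nu_k$ for $k=1,\dots,K$. Given the memberships, all responses are independent, and $P(Y_{ij}=1\mid\xi_i=k)=\beta_{jk}$.

We study one item $j$ and drop its index, writing $Y_i$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_K)$. Its number of levels, $\operatorname{card}(\boldsymbol\beta)$, is the number of distinct entries of $\boldsymbol\beta$. We write $\mathbf B_{-j}$ for the parameters of the other items, and $P_{\boldsymbol\beta}$ for the law of the responses and memberships when $\boldsymbol\nu$ and $\mathbf B_{-j}$ are held fixed. Logarithms are natural.

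Let $n_k$ be the number of respondents in class $k$, and let $s_k$ be the number of them with $Y_i=1$. The *item table* is the unordered list of the $K$ pairs $(n_k,s_k)$. A statistic is *item-level* if it is a possibly randomised function of this table.

### 2.2 Resolution of the Existing Refinement

The refinement of Xu et al. (2026) works from an estimated item table. Given posterior membership probabilities $\hat\gamma_{ik}$, put $w_k=\sum_i\hat\gamma_{ik}>0$ and $p_k=\sum_i\hat\gamma_{ik}Y_i/w_k$. Their pseudo-likelihood is
$$
Q(\boldsymbol\beta)=\sum_{k=1}^K w_k\{p_k\log\beta_k+(1-p_k)\log(1-\beta_k)\}.
$$
The classes are sorted by $p_k$, and the two adjacent blocks whose merger lowers $Q$ least are merged repeatedly. Let $Q^{(m)}$ be the value reached with $m$ blocks. The selected number of levels $\tilde m$ minimises
$$
\mathrm{EBIC}(m)=-2Q^{(m)}+m\lambda,\qquad \lambda=\log N+2\log\rho,
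$$
where $\rho\ge1$ is a fixed tuning constant.

**Theorem 1.** *For every $K$, all responses and all membership probabilities,*
$$
\tilde m\le 1+\Big(\frac{\pi^2N}{2\lambda}\Big)^{1/3}.
$$
*The same bound holds if the stepwise search is replaced by an exhaustive search. As $N\to\infty$, there are item tables on which the stepwise refinement selects $(1-o(1))\{\pi^2N/(2\lambda)\}^{1/3}$ levels.*

No model is assumed in Theorem 1. Once $K$ exceeds the bound, the refinement declares every item sparse.

### 2.3 Proposed Parity Procedure

We next ask how much of this ceiling is unavoidable. An arbitrarily small perturbation breaks every tie, so data cannot confirm that an item has few levels. They can confirm that it has many. We call a possibly randomised statistic $M$ an *$\alpha$-bound* if
$$
P_{\boldsymbol\beta}\{M\le\operatorname{card}(\boldsymbol\beta)\}\ge1-\alpha\qquad\text{for all }\boldsymbol\beta\in[0,1]^K.
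$$
Unless it is required to be item-level, $M$ may use all responses, the memberships, $\boldsymbol\nu$ and $\mathbf B_{-j}$. We now construct an item-level bound from two components.

**Parity sequence.** Let $n=\lfloor\min_k n_k/2\rfloor$. Draw two disjoint random subsamples of size $n$ from each class, and let $X_k$ and $X_k'$ be their numbers of positive responses. These counts can be generated from the item table. For $t=0,\dots,n-1$, define
$$
S(t)=(-1)^{\#\{k:X_k\le t\}},\qquad S'(t)=(-1)^{\#\{k:X'_k\le t\}}.
$$
Given the memberships, $S$ and $S'$ are independent with common mean
$$
h(t)=\prod_{k=1}^K\{1-2F_{\beta_k}(t)\},\tag{1}
$$
where $F_p$ is the $\mathrm{Binomial}(n,p)$ distribution function. Each factor changes sign at most once, and tied classes change sign together. Thus $h$ has at most $\operatorname{card}(\boldsymbol\beta)$ sign changes.

**Counting sign changes.** An individual sign of $h$ may be impossible to estimate, so we look for many alternations at once. Let $T=(t_1,\dots,t_q)$ be an arithmetic progression in $\{0,\dots,n-1\}$, with $q\ge2$ terms and step $a\ge1$. Put $L=5\log N$ and
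$$
U_T=\frac1q\sum_{i=1}^q(-1)^iS(t_i),\qquad V_T=\frac1q\sum_{i=1}^qS(t_i)S'(t_i),
$$
$$
r_T=\Big\lfloor\frac{2\sqrt{nL}}{a}\Big\rfloor+1,\qquad e_T=2\sqrt{\frac{r_TL}{q}}.
$$
Here $e_T$ is a margin for sampling error. The score of $T$ is
$$
c_T=(2\theta_T-1)q-1,\qquad\text{where}\quad\theta_T=\frac{\{\max(|U_T|-e_T,0)\}^2}{|V_T|+e_T}.\tag{2}
$$
With high probability, $h$ changes sign at least $c_T$ times along $T$.

> **Algorithm 1: Parity bound for the number of levels**
>
> 1. **Input:** the item table. If $n<2$, return 1.
> 2. Draw the subsamples and form $S$ and $S'$.
> 3. Compute $c_T$ for every progression $T$.
> 4. Maximise $\sum_Tc_T$ over collections of progressions whose spans $[t_1,t_q]$ are disjoint.
> 5. **Output:** $M^{\mathrm{par}}$, the larger of this maximum and 1.

There are at most $n^3$ progressions, and Step 4 is a weighted interval scheduling problem. The algorithm therefore runs in polynomial time.

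### 2.4 Theoretical Results

We begin with the impossibility result. For a permutation $\tau$ of the classes, write $\boldsymbol\beta^\tau=(\beta_{\tau(1)},\dots,\beta_{\tau(K)})$.

**Theorem 2.** *For all $K$, $\boldsymbol\nu$, $\mathbf B_{-j}$ and $\boldsymbol\beta\in[0,1]^K$, every $\alpha$-bound $M$ satisfies*
$$
\frac1{K!}\sum_\tau P_{\boldsymbol\beta^\tau}\big\{M>40(N\log^2N)^{1/3}\big\}\le\alpha+40N^{-2/3}.
$$
*If the class proportions are equal and $M$ is item-level, the same bound holds for $P_{\boldsymbol\beta}$ itself, without averaging.*

For the matching result, we fix $\varepsilon\in(0,1/2)$ and make two assumptions.

**Assumption 1.** The class proportions satisfy $\nu_k\ge\varepsilon/K$ for all $k$.

**Assumption 2.** The entries of $\boldsymbol\beta$ are, in some order, $f(1/K),\dots,f(K/K)$. The function $f:[0,1]\to[\varepsilon,1-\varepsilon]$ is twice differentiable, with $f'\ge\varepsilon$ and $|f''|\le1/\varepsilon$.

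Assumption 2 describes classes that discretise a continuous trait. Such an item has $K$ levels. Algorithm 1 is given neither $f$ nor the order of the classes.

**Theorem 3.**

1. *For all $K$ and $\boldsymbol\nu$, $M^{\mathrm{par}}$ is an item-level $N^{-2}$-bound.*
2. *There are constants $c>0$ and $N_0$, depending only on $\varepsilon$, with the following property. If Assumptions 1 and 2 hold, $N\ge N_0$ and $N^{1/4}\le K\le c(N\log^2N)^{1/3}$, then*
$$
P_{\boldsymbol\beta}\big(M^{\mathrm{par}}\ge K-K^{19/20}\big)\ge1-2N^{-2}.
$$

Let $m^*(N)$ be the largest integer $m$ such that $P_{\boldsymbol\beta}(M\ge m)\ge1/2$ for some $K$, some $\boldsymbol\beta$ and some item-level $0.05$-bound $M$, under equal class proportions. Theorem 2 bounds $m^*(N)$ from above. Theorem 3, with $f(x)=(1+2x)/4$ and $\varepsilon=1/4$, bounds it from below. Together they give our main result.

**Corollary 1.** *There is a constant $c_0>0$ such that, for all large $N$,*
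$$
c_0(N\log^2N)^{1/3}\le m^*(N)\le40(N\log^2N)^{1/3}.
$$

The squared logarithm arises as follows. Under Assumptions 1 and 2, the number of levels per standard error is of order $\kappa=K/\sqrt n\asymp(K^3/N)^{1/2}$. When $\kappa$ is large, the sampling distributions of neighbouring classes overlap heavily. Nevertheless, $h$ still changes sign once per class, with amplitude at least $e^{-O(\kappa)}$. Averaging detects this oscillation as long as $\kappa$ is a small multiple of $\log N$. At that point the parity bound establishes almost all $K$ levels, while the refinement reports a fraction $O(1/\log N)$ of them.

Theorem 3 uses the true item table. Suppose instead that a rule based on the other items recovers the partition of the respondents with probability at least $1-\delta$. Both parts then hold for the recovered table, with $\delta$ added to the error probabilities. For example, let $K\le N$, and let each binary digit of the class index be measured by $\lceil13\log N\rceil$ items with probabilities 0.1 and 0.9. By Hoeffding's inequality, majority voting gives $\delta\le N^{-2}$. The order in Corollary 1 can thus be attained from responses alone, with $J=O(\log^2N)$.

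It is common to approximate a list of unlabelled parameters by an independent sample from a mixing distribution. That approximation changes the answer here.

**Proposition 1.** *Let $K\le N$, let the class proportions be equal, and draw $\beta_1,\dots,\beta_K$ independently from any one distribution on $[0,1]$. There is an absolute constant $C$ such that every $\alpha$-bound satisfies*
$$
P\{M>C(N\log N)^{1/3}\}\le\alpha+N^{-1},
$$
*where the probability includes the draw of $\boldsymbol\beta$.*

Finally, the averaging over $\tau$ in Theorem 2 cannot be dropped for general methods. Other items may reveal the order of the classes, and this information changes the power of $N$.

**Theorem 4.**

1. *For all $K$, $\boldsymbol\nu$, $\mathbf B_{-j}$ and $\boldsymbol\beta\in[\varepsilon,1-\varepsilon]^K$, every $\alpha$-bound $M$ and every integer $1\le R\le N$,*
$$
P_{\boldsymbol\beta}(M>2R)\le\alpha+\frac{2N}{\varepsilon R^{5/2}}.
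$$
2. *For each $\alpha\in(0,1)$, there is $c>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. For $K=\lfloor cN^{2/5}\rfloor$ and large $N$, some $\alpha$-bound $M$ computed from the labelled pairs $(n_k,s_k)$ satisfies $P_{\boldsymbol\beta}(M\ge K/2)\ge1-\alpha$ whenever Assumptions 1 and 2 hold with $\beta_k=f(k/K)$.*

## 3 Implications for the Social Role Performance Analysis

Xu et al. (2026) analysed 56 items with $N=737$, $K=8$ and $\rho=20$. Here $\lambda=12.59$, and Theorem 1 gives $\tilde m\le7.62$. No pattern of responses could have given any item eight levels. The sharp constant matters for this conclusion, since the constant in Theorem 1 of Kartowsky and Tal (2017) would allow 66 levels.

The selected number can be well below the ceiling for an item with no ties. The reported class proportions are
$$
(0.142,\ 0.086,\ 0.075,\ 0.089,\ 0.116,\ 0.071,\ 0.117,\ 0.302).
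$$
Consider a hypothetical item whose fitted probabilities equal the reported class averages,
$$
(0.054,\ 0.234,\ 0.304,\ 0.509,\ 0.586,\ 0.751,\ 0.851,\ 0.976).
$$
The search first merges the pairs $\{2,3\}$, $\{4,5\}$ and $\{6,7\}$, each of which raises $-2Q$ by less than 3. Every later merger raises it by more than 19. The EBIC therefore selects five levels, which is within the reported range of three to five.

These calculations use only the published summaries, and they do not conflict with consistency for a fixed model. They show that the refined matrix is best read as a summary at the resolution that the sample allows. The number of selected levels does not by itself show that the items have exact ties.

## 4 Discussion

We have obtained three resolution limits for a binary item. The EBIC refinement stops at order $(N/\log N)^{1/3}$. Valid item-level inference, under equal class proportions, stops at order $(N\log^2N)^{1/3}$. Inference for a smooth item with known class order stops at order $N^{2/5}$. Treating each item's table as unlabelled can therefore cost a power of $N$. The first limit is explicit, and we suggest reporting it alongside a refined solution.

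The other limits are determined only up to constants. The parity procedure establishes what is asymptotically possible, and its margins are too conservative for samples like that of Section 3. We have also maximised over $K$. For a prescribed $K$ much larger than $(N\log^2N)^{1/3}$, Theorem 2 still applies, but we do not know the exact order. Other open cases are polytomous items, for which sign changes have no direct analogue, and classes that overlap too much for the item table to be recovered.

## Appendix: Proofs

We write TV for total variation distance and KL for Kullback–Leibler divergence. We use the following elementary fact twice. If $b\ge2$ real numbers $x_1,\dots,x_b$ are pairwise at least $s$ apart, then for every $y$,
$$
\sum_{k}(x_k-y)^2\ge\frac1b\sum_{k<l}(x_k-x_l)^2\ge\frac{s^2b(b^2-1)}{12}.\tag{3}
$$

### A.1 Proof of Theorem 1

Within a block, $Q$ is maximised by the weighted mean of the $p_k$. Consider two blocks with weights $W,W'$ and means $p=\sin^2\varphi$, $p'=\sin^2\varphi'$, where $\varphi,\varphi'\in[0,\pi/2]$. Put $u=W'/(W+W')$. Merging the blocks raises $-2Q$ by
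$$
G=2(W+W')\{\mathcal E(p,p')+\mathcal E(1-p,1-p')\},
$$
where $\mathcal E(x,y)=(1-u)x\log x+uy\log y-z\log z$ and $z=(1-u)x+uy$.

The two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996, Theorem A.2) states that
$$
\mathcal E(x,y)\le u(1-u)\frac{\log u-\log(1-u)}{2u-1}(\sqrt x-\sqrt y)^2,
$$
with the coefficient defined by continuity at $u=1/2$. The logarithmic mean is at least the geometric mean, so the coefficient is at most $\sqrt{u(1-u)}\le1/2$. Hence
$$
G\le(W+W')\{(\sin\varphi-\sin\varphi')^2+(\cos\varphi-\cos\varphi')^2\}\le(W+W')(\varphi-\varphi')^2.\tag{4}
$$

Suppose that $\tilde m=m\ge2$. Let the selected blocks have weights $W_1,\dots,W_m$ and angles $\varphi_1\le\dots\le\varphi_m$. Since $\mathrm{EBIC}(m-1)\ge\mathrm{EBIC}(m)$, every adjacent merger has $G\ge\lambda$, under either search. By (4), Hölder's inequality and $\sum_lW_l=N$,
$$
(m-1)\lambda^{1/3}\le\sum_{l<m}(W_l+W_{l+1})^{1/3}(\varphi_{l+1}-\varphi_l)^{2/3}\le(2N)^{1/3}(\pi/2)^{2/3}.
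$$
This proves the bound.

For sharpness, fix $\delta\in(0,1)$ and let $K=\lfloor(1-\delta)\{\pi^2N/(2\lambda)\}^{1/3}\rfloor$. Give each class $n$ or $n+1$ respondents, where $n=\lfloor N/K\rfloor$. Place $K$ angles symmetrically about $\pi/4$, with spacing $\Delta=(1-\delta)\pi/(2K)$. They stay away from $0$ and $\pi/2$, so rounding to integer counts moves each by $O(1/n)=o(\Delta)$.

By Taylor expansion, pooling two adjacent classes raises $-2Q$ by $(1+o(1))2n\Delta^2$, uniformly over the pairs. For larger blocks, Jensen's inequality gives
$$
\mathrm{KL}\{\mathrm{Bernoulli}(\sin^2\varphi)\,\|\,\mathrm{Bernoulli}(\sin^2\psi)\}\ge-2\log\cos(\varphi-\psi)\ge(\varphi-\psi)^2.
$$
By (3), pooling $b\ge3$ classes therefore costs at least $(1-o(1))2n\Delta^2(b-1)$. Since $2n\Delta^2\ge(1-o(1))\lambda/(1-\delta)$, every partition into $m<K$ consecutive blocks costs more than $(K-m)\lambda$ for large $N$. Thus $\tilde m=K$. Letting $\delta$ tend slowly to zero completes the proof. ∎

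### A.2 Two Lemmas

The first lemma is a form of the degree principle. We include its short proof.

**Lemma 1.** *Let $I$ be a compact interval and $D\ge1$ an integer. For every $\mathbf x\in I^r$, there is $\mathbf x'\in I^r$ with at most $D+2$ distinct entries such that every symmetric polynomial of degree at most $D$ takes the same value at $\mathbf x$ and $\mathbf x'$.*

*Proof.* Such polynomials are functions of the first $D$ power sums. Among the vectors in $I^r$ that share these sums with $\mathbf x$, let $\mathbf x'$ minimise the power sum of degree $D+1$. A minimiser exists by compactness.

Suppose that $D+1$ entries of $\mathbf x'$ are distinct and interior to $I$. The Jacobian of the first $D+1$ power sums with respect to these entries is a nonsingular Vandermonde matrix, up to row scaling. By the inverse function theorem, the last sum can be lowered while the others stay fixed. This is a contradiction. Hence $\mathbf x'$ takes at most $D$ interior values, in addition to the two endpoints. ∎

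For an integer $R\ge1$, divide $[0,\pi/2]$ into $R$ closed intervals of equal length. We call their images under $\varphi\mapsto\sin^2\varphi$ the *$R$-cells*. When values are allocated to cells, a shared endpoint goes to the lower cell.

**Lemma 2.** *Let $\ell\ge1$, and let $A$ be a set of classes whose total proportion satisfies $N\nu(A)\le\ell R^2/182$. Consider two distributions for $(\beta_k)_{k\in A}$, with all coordinates in the same $R$-cell, whose mixed moments of total degree at most $\lfloor\ell\rfloor$ agree. Given the memberships, each induces a law for $(Y_i:\xi_i\in A)$. The TV distance between these laws, averaged over the memberships, is at most $e^{-\ell}$.*

*Proof.* Let $\psi$ be the middle angle of the cell. Put $p_0=\sin^2\psi$ and $\delta(p)=(p-p_0)/\sqrt{p_0(1-p_0)}$. For $p=\sin^2\varphi$ in the cell,
$$
|\delta(p)|=\frac{2|\sin(\varphi-\psi)|\sin(\varphi+\psi)}{\sin2\psi}\le w:=\frac{3\pi}{4R}.
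$$
To see this, assume by symmetry that $\psi\le\pi/4$. Then $\varphi\le2\psi$, which gives $\sin(\varphi+\psi)\le\frac32\sin2\psi$. Also $|\varphi-\psi|\le\pi/(4R)$.

Let $N_A$ be the number of respondents in $A$. As a reference law, take their responses to be independent $\mathrm{Bernoulli}(p_0)$, and let $Z_i=(Y_i-p_0)/\sqrt{p_0(1-p_0)}$. Each induced law has density
$$
E_{\boldsymbol\beta}\prod_{i:\xi_i\in A}\{1+\delta(\beta_{\xi_i})Z_i\}=\sum_{I}\Big\{E_{\boldsymbol\beta}\prod_{i\in I}\delta(\beta_{\xi_i})\Big\}\prod_{i\in I}Z_i.
$$
Here $E_{\boldsymbol\beta}$ averages over the distribution of the parameters, and $I$ ranges over subsets of these respondents.

The products $\prod_{i\in I}Z_i$ are orthonormal under the reference law. The coefficients of the two densities agree when $|I|\le\ell$, and otherwise differ by at most $2w^{|I|}$. By the Cauchy–Schwarz inequality,
$$
\mathrm{TV}^2\le\sum_{d>\ell}\binom{N_A}{d}w^{2d}.
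$$
Now $E\binom{N_A}d=\binom Nd\nu(A)^d\le\{eN\nu(A)/d\}^d$. The hypothesis gives $eN\nu(A)w^2\le\ell/12$. Therefore
$$
E(\mathrm{TV}^2)\le\sum_{d>\ell}12^{-d}\le\tfrac{12}{11}\,12^{-\ell}\le e^{-2\ell},
$$
and Jensen's inequality completes the proof. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* For $N\le250$, the stated bound exceeds one. Let $N>250$, and put
$$
\ell=\log N>5,\qquad R=\lceil9(N/\ell)^{1/3}\rceil\le10(N/\ell)^{1/3}.
$$
Let $\tau$ be uniformly random. We construct a random vector $\boldsymbol\beta'$ that has few levels and generates almost the same data as $\boldsymbol\beta^\tau$.

**Forming blocks.** Call class $k$ heavy if $\nu_k>1/(R\ell)$, and light otherwise. There are at most $R\ell$ heavy classes. Condition on the restriction of $\tau$ to them. The remaining $K'$ entries of $\boldsymbol\beta$ are then assigned uniformly at random to the $K'$ light classes.

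Allocate these entries to $R$-cells. Within each cell, split them by a fixed rule into as few blocks as possible of size at most $\lceil K'/R\rceil$. There are at most $2R$ blocks in total, and none if $K'=0$. Let $A_b$ be the set of classes that receive the entries of block $b$.

**Bounding their proportions.** The variable $H_b=R\ell\,\nu(A_b)$ is the sum of a sample drawn without replacement from numbers in $[0,1]$. Its mean is at most
$$
(K'/R+1)\min(1,R\ell/K')\le\ell+1.
$$
The moment generating function of such a sum is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4). Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain
$$
P(H_b>4\ell)\le\exp\{(e-1)(\ell+1)-4\ell\}\le N^{-1}.
$$
Thus, outside an event of probability at most $2R/N$, every block satisfies
$$
N\nu(A_b)\le4N/R\le4\ell R^2/729\le\ell R^2/182.\tag{5}
$$

**Creating ties.** Replace the entries of each block by the vector from Lemma 1, taking $I$ to be its cell and $D=\lfloor\ell\rfloor$. Assign the new entries to classes by the same $\tau$, and leave the heavy classes unchanged. This defines $\boldsymbol\beta'$. Every realisation satisfies
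$$
\operatorname{card}(\boldsymbol\beta')\le R\ell+2R(\ell+2)\le4R\ell\le40(N\log^2N)^{1/3}.\tag{6}
$$

**Comparing the data.** Condition also on the sets $A_b$, and suppose that (5) holds. The assignments within the blocks are independent and uniform. A mixed moment of degree $d$ within a block is therefore a symmetric polynomial of degree $d$ in its entries. By Lemma 1, the replacement preserves these moments for $d\le\lfloor\ell\rfloor$.

Given the memberships, the responses from different blocks are independent. The responses of the heavy classes and the responses to the other items are independent of them, and have unchanged laws. Lemma 2 now bounds the TV distance between the two laws of the complete data by $2Re^{-\ell}=2R/N$. After the conditioning is removed, the distance is at most $4R/N\le40N^{-2/3}$.

By (6), an $\alpha$-bound exceeds $40(N\log^2N)^{1/3}$ with probability at most $\alpha$ under every realisation of $\boldsymbol\beta'$. This proves the first claim. With equal class proportions, the law of the item table does not depend on $\tau$, which proves the second. ∎

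*Proof of Proposition 1.* Put $\ell=2\log N$ and $R=\lceil14\{N/(K\ell)\}^{1/2}\rceil$. By Carathéodory's theorem, the conditional distribution of $\beta_k$ in each $R$-cell can be replaced by one on that cell with at most $\ell+1$ atoms and the same first $\lfloor\ell\rfloor$ moments.

Condition on the cell of every $\beta_k$. Since $N/K\le\ell R^2/196$, Lemma 2 applies to each set $A=\{k\}$. The replacement therefore changes the law of the complete data by at most $Ke^{-\ell}\le N^{-1}$ in TV distance. After the replacement, the number of levels is always at most
$$
\min\{K,R(\ell+1)\}=O\big(\min\{K,(N\log N/K)^{1/2}\}+\log N\big)=O\{(N\log N)^{1/3}\}.
$$
The claim follows from the definition of an $\alpha$-bound. ∎

### A.4 Proof of Theorem 3

We condition on the memberships throughout. The variables $X_k,X_k'$ are then independent, with distributions $\mathrm{Binomial}(n,\beta_k)$. Write $\mu_k=n\beta_k$.

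*Proof of part 1.* We may assume that $n\ge2$, so both $n$ and $K$ are at most $N/2$. For a progression $T$, put $u_i=(-1)^ih(t_i)$. Then
$$
EU_T=\bar u_T:=\frac1q\sum_iu_i,\qquad EV_T=\bar v_T:=\frac1q\sum_iu_i^2.
$$
We first show that, with probability at least $1-N^{-2}$,
$$
|U_T-\bar u_T|\le e_T\quad\text{and}\quad|V_T-\bar v_T|\le e_T\qquad\text{for all }T.\tag{7}
$$

Let $b=\sqrt{nL}$. By Hoeffding's inequality, all $X_k$ and $X_k'$ lie within $b$ of their means, outside an event of probability at most $4Ke^{-2L}\le2N^{-9}$. Modify $S(t)$ and $S'(t)$ by replacing $X_k$ and $X_k'$ with $\mu_k$ whenever $|t-\mu_k|>b$. Outside that event, the modification changes nothing. It therefore changes the means of $U_T$ and $V_T$ by at most $4N^{-9}$.

After the modification, terms at points more than $2b$ apart involve disjoint sets of classes. Since $r_Ta>2b$, the terms of $U_T$ whose indices are congruent modulo $r_T$ are mutually independent. The same holds for $V_T$.

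A centred sum of $q'$ independent signs is sub-Gaussian with parameter $\sqrt{q'}$. By Hölder's inequality, sub-Gaussian parameters are subadditive under arbitrary dependence. Each full sum thus has parameter at most $\sqrt{r_Tq}$, as in Janson (2004). Each modified average consequently deviates from its mean by more than $\sqrt{2r_TL/q}$ with probability at most $2N^{-5}$.

There are at most $N^3/8$ progressions, and $\sqrt{2r_TL/q}+4N^{-9}\le e_T$. Hence (7) fails with probability at most $N^{-2}/2+2N^{-9}\le N^{-2}$.

Now assume (7), and consider a progression with $c_T>0$. Then $\bar u_T\ne0$ and $\theta_T\le\bar u_T^2/\bar v_T$. Let $q_+$ be the number of nonzero $u_i$ with the same sign as $\bar u_T$. The Cauchy–Schwarz inequality gives
$$
(q\bar u_T)^2\le q_+\,q\bar v_T,
$$
so $q_+\ge q\theta_T$. At least $q-1-2(q-q_+)\ge c_T$ consecutive pairs $u_i,u_{i+1}$ both have this sign. Each such pair satisfies $h(t_i)h(t_{i+1})<0$.

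By (1), each such pair has a level $p$ with $F_p(t_i)<1/2<F_p(t_{i+1})$. Since $F_p$ is nondecreasing, one level cannot serve two intervals with disjoint interiors. Summing over progressions with disjoint spans gives $M^{\mathrm{par}}\le\operatorname{card}(\boldsymbol\beta)$. ∎

*Proof of part 2.* Implied constants depend only on $\varepsilon$, and $N$ is large. The algorithm ignores labels, so we may take $\beta_k=f(k/K)$. Assumption 2 and the mean value theorem give $f'\le1+1/\varepsilon$.

By Assumption 1 and the Chernoff bound, all class sizes are at least $\varepsilon N/(2K)$, outside an event of probability at most $K\exp\{-\varepsilon N/(8K)\}\le N^{-2}$. We may thus assume that $n\ge\varepsilon N/(5K)$. Since $\log N\le4\log K$,
$$
\kappa:=K/\sqrt n\le c_1\log K,\qquad c_1=4(5c^3/\varepsilon)^{1/2}.\tag{8}
$$
We take $c$ small enough that $c_1\le1$, and reduce it once more below.

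**Choosing progressions.** Let $q=\lfloor K^{1/4}\rfloor$. For each $k_0\in\{q,2q,\dots\}$ with $k_0\le K-2q$, define
$$
g=\frac nKf'(k_0/K),\qquad a=\lfloor g\rfloor,\qquad t_i=\lfloor\mu_{k_0}-g/2\rfloor+ia\quad(1\le i\le q).
$$
By (8), $g\ge\varepsilon n/K\ge\varepsilon K/\log^2K$. For $1\le i\le q$ and $-q\le l<q$, Taylor's theorem gives
$$
\mu_{k_0+i+l}-t_i=g\{l+\tfrac12+O(q^2/K+q/g)\}=g\{l+\tfrac12+O(K^{-1/2})\}.\tag{9}
$$
In particular, the span of this progression lies in $(\mu_{k_0},\mu_{k_0+q})$. We obtain at least $K/q-3$ admissible progressions with disjoint spans. Fix one of them.

**Evaluating the mean parity.** Put $\sigma_k^2=n\beta_k(1-\beta_k)$ and $s=g/\sigma_{k_0}\ge2\varepsilon/\kappa$. For the indices $k=k_0+i+l$ in (9), we have $\sigma_k/\sigma_{k_0}=1+O(q/K)$. Hence
$$
(\mu_k-t_i)/\sigma_k=s(l+\tfrac12)\{1+O(K^{-1/2})\}.
$$
The standard normal distribution function satisfies $\sup_x|\Phi(x(1+\delta))-\Phi(x)|=O(|\delta|)$ for $|\delta|\le1/2$. The Berry–Esseen error is $O(n^{-1/2})=O(K^{-1/2})$. It follows that
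$$
1-2F_{\beta_k}(t_i)=2\Phi\{s(l+\tfrac12)\}-1+O(K^{-1/2}).
$$

By (9) and monotonicity, every other class has $|\mu_k-t_i|\ge(q-1)g$. By Hoeffding's inequality, its factor in (1) differs from the sign of $\mu_k-t_i$ by at most
$$
2\exp\{-2\varepsilon^2(q-1)^2/\kappa^2\}=O(K^{-2}).
$$
All factors and their approximations lie in $[-1,1]$, so the error in the product is at most the sum of the errors. Exactly $k_0+i-1$ of the means lie below $t_i$. Therefore
$$
h(t_i)=(-1)^{k_0+i-1}\omega+O(K^{-1/4}),\qquad\omega=\prod_{l=0}^{q-1}\big[2\Phi\{s(l+\tfrac12)\}-1\big]^2.\tag{10}
$$

**Bounding the amplitude.** The function $\zeta(x)=-\log\{2\Phi(x)-1\}$ is positive and decreasing on $(0,\infty)$. It has a logarithmic singularity at zero and a Gaussian tail, so $C_1=\int_0^\infty\zeta$ is finite. By monotonicity,
$$
-\log\omega=2\sum_{l=0}^{q-1}\zeta\{s(l+\tfrac12)\}\le\frac4s\sum_{l=0}^{q-1}\int_{sl}^{s(l+1/2)}\zeta\le\frac{2C_1\kappa}{\varepsilon}.
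$$
By (8), we can choose $c$, depending only on $\varepsilon$, so that $\omega\ge K^{-1/32}$.

**Evaluating the score.** We have $r_T=O(\kappa\sqrt L+1)=O(\log^{3/2}K)$. Thus $e_T=O(\eta)$, where $\eta=K^{-1/8}\log^{5/4}K$. On the event (7), equation (10) gives $|U_T|=\omega+O(\eta)$ and $V_T=\omega^2+O(\eta)$. Consequently,
$$
\theta_T\ge1-O(\eta/\omega^2)\ge1-O(K^{-1/16}\log^{5/4}K).
$$
Summing (2) over the chosen progressions yields
$$
M^{\mathrm{par}}\ge K-O(K^{15/16}\log^{5/4}K)\ge K-K^{19/20}.
$$
The two excluded events have total probability at most $2N^{-2}$. ∎

### A.5 Proof of Theorem 4

Part 1 uses the mixture method of minimax testing (Ingster and Suslina, 2003). Part 2 uses a confidence ball of the type constructed by Robins and van der Vaart (2006).

*Proof of part 1.* Keep $\beta_k$ unchanged if $\nu_k>1/R$. There are fewer than $R$ such classes. Round every other $\beta_k$ independently and without bias to a neighbouring multiple of $1/R$. The resulting vector $\boldsymbol\beta'$ has at most $2R$ levels.

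For a rounded class, let $\delta_k=(\beta_k'-\beta_k)/\sqrt{\beta_k(1-\beta_k)}$, and let $\tilde\delta_k$ be an independent copy. These variables have mean zero, and their squares are at most $v=2/(\varepsilon R^2)$. Given the memberships, the chi-squared divergence of the mixed law of this class from its original law satisfies
$$
1+\chi_k^2=E(1+\delta_k\tilde\delta_k)^{n_k}\le E\exp(n_k\delta_k\tilde\delta_k)\le\exp(n_k^2v^2/2).
$$
Here $1+\delta_k\tilde\delta_k\ge0$, because it is an inner product of two likelihood ratios. The last step is Hoeffding's lemma.

Over the rounded classes, $E\sum_kn_k^2\le N+N^2/R\le2N^2/R$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the KL divergence for the complete data is at most $v^2N^2/R$. Pinsker's inequality bounds the TV distance by $2N/(\varepsilon R^{5/2})$. Under every realisation of $\boldsymbol\beta'$, we have $P(M>2R)\le\alpha$. The claim follows. ∎

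*Proof of part 2.* Draw three disjoint subsamples of size $n=\lfloor\min_kn_k/3\rfloor$ from each class, with counts $X_k,X_k',X_k''$. Return 1 if $n=0$. Let $q=\lfloor\eta\sqrt K\rfloor$, for a constant $\eta\in(0,1)$ chosen below, and let $I=\{q+1,\dots,K-q\}$. For $k\in I$, let $g_k$ be the average of $X_l''/n$ over $|l-k|\le q$. Put
$$
d^2=\sum_{k\in I}(\beta_k-g_k)^2,\qquad Z=\sum_{k\in I}\Big(\frac{X_k}n-g_k\Big)\Big(\frac{X_k'}n-g_k\Big),\qquad r^2=2|Z|+\frac{3\sqrt K}{\alpha n}.
$$
Define $M$ as the smallest number of distinct entries of a vector $\mathbf x\in\mathbb R^I$ with $\|\mathbf x-\mathbf g\|\le r$.

**Validity.** Given the memberships and $\mathbf g$, the statistic $Z$ has mean $d^2$ and variance at most $K/(16n^2)+d^2/(2n)$. If $d^2\le3\sqrt K/(\alpha n)$, then $d\le r$. Otherwise, Chebyshev's inequality gives
$$
P(Z<d^2/2)\le\alpha^2/36+2\alpha/3\le\alpha.
$$
Hence $d\le r$ with probability at least $1-\alpha$, and in that case $M\le\operatorname{card}(\boldsymbol\beta)$.

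**Power.** Let Assumptions 1 and 2 hold with $\beta_k=f(k/K)$. With probability tending to one, $n\ge\varepsilon N/(7K)$. We condition on memberships for which this holds. Each $g_k$ has absolute bias at most $\eta^2/(2\varepsilon K)$ and variance at most $1/(4n\eta\sqrt K)$. The variance bound for $Z$ gives $E|Z|\le2Ed^2+\sqrt K/n$. Therefore
$$
E(r+d)^2=O\Big(\frac{\eta^4}K+\frac{\sqrt K}{\eta n}\Big)=O\Big(\frac{\eta^4+c^{5/2}/\eta}{K}\Big),
$$
with constants depending only on $\alpha$ and $\varepsilon$.

The entries of $\boldsymbol\beta$ are at least $\varepsilon/K$ apart. If $\mathbf x$ has fewer than $K/2$ distinct entries, applying (3) to each group of equal entries gives, for large $N$,
$$
\sum_{k\in I}(x_k-\beta_k)^2\ge\Big(|I|-\frac K2\Big)\frac{\varepsilon^2}{2K^2}\ge\frac{\varepsilon^2}{8K}.
$$
Thus $M<K/2$ implies $(r+d)^2\ge\varepsilon^2/(8K)$. Choose first $\eta$ and then $c$ sufficiently small. By Markov's inequality, this event has conditional probability at most $\alpha/2$. The excluded memberships have probability at most $\alpha/2$ for large $N$. ∎
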